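\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\m}[1]{\boldsymbol{#1}}
\newcommand{\PT}{\mathcal{P}_{\mathcal{T}}}
\newcommand{\PTp}{\mathcal{P}_{\mathcal{T}^\bot}}
\newcommand{\PO}{\mathcal{P}_{\mathcal{O}}}
\newcommand{\POp}{\mathcal{P}_{\mathcal{O}^\bot}}
\newcommand{\PN}{\mathcal{P}_{\mathcal{N}}}
\newcommand{\Sbar}{\overline{\boldsymbol{S}}_0}
\newcommand{\F}{\mathbb{F}_2}

\begin{document}
\title{Limits of Convex Optimization for Robust Matrix Completion with Deterministic Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust matrix completion with deterministic sampling asks for a low-rank matrix, given a fixed set of its entries of which some are grossly corrupted. Two conditions, \textit{relative well-conditionedness} and the \textit{restricted approximate $\infty$-isometry property} (RAIIP), have been proposed as guarantees for the usual convex program. We show that they do not suffice, even together and even without corruption. We then determine what each is worth, measured by the largest missing fraction $p$ per row and column that still guarantees recovery. We consider rank-$r$ matrices with standard and joint incoherence parameter $\nu$, in sufficiently large dimension, under random-sign corruption at a rate of at most $1/4$. Under RAIIP with a fixed constant below one, the threshold for $p$ has order $(\nu r)^{-1/2}$. Under a relative condition number of at least $1-\delta_0$, with $\delta_0\le1/4$ and $\nu$ fixed, it is $r^{-1}\exp\big(\Theta(\sqrt{\log r\,\log(1/\delta_0)})\big)$. Both statements are for large $r$ and for $\nu$ above an absolute constant. The matching examples are built from Walsh--Hadamard matrices and binary linear codes.
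\end{abstract}
\begin{IEEEkeywords}
Matrix completion, deterministic sampling, nuclear norm, relative condition number, lower bounds.
\end{IEEEkeywords}

\section{Introduction}
A sensing device often has its sampling pattern built in, so the entries it fails to record cannot be treated as random. The classical theory of Matrix Completion (MC) \cite{CR} and of its robust version \cite{CLMW} assumes random sampling and says little about such a device. For a fixed pattern, a basic question is how large a fraction $p$ of each row and column may be missing before convex optimization stops returning the right matrix.

Chen \textit{et al.} \cite{CJSC} proved that $p\le c/(\nu r)$ suffices for every $\nu$-incoherent $n\times n$ matrix of rank $r$. They also proved that $p\le c/(\nu r\log^4n)$ suffices in the presence of random corruption. Related guarantees for deterministic corruption are in \cite{CSPW,HKZ}. Burnwal and Vidyasagar \cite{BV} and Lee \textit{et al.} \cite{LMSH} instead assume that the pattern is a well-connected graph. Liu \textit{et al.} \cite{LLYW} introduced \textit{isomerism} and the \textit{relative condition number} $\gamma$, which compare the pattern with the singular subspaces of the matrix. Their Theorem 4.2 states that isomerism and $\gamma>3/4$ guarantee exact completion by nuclear norm minimization.

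Wang \cite{Wang} carried this approach over to corrupted observations and added the Restricted Approximate $\infty$-Isometry Property (RAIIP). Theorem 4.1 of \cite{Wang} states that incoherence, isomerism, $\gamma>3/4$ and RAIIP guarantee exact recovery from a small constant rate of random corruption. Neither this theorem nor that of \cite{LLYW} restricts $p$. Both would therefore allow a constant missing fraction at every rank.

This paper shows that both theorems are false as stated, and finds how much of them can be saved. Our explicit counterexample has rank $1024$, optimal incoherence and $\gamma=7/8$, and it satisfies RAIIP. For fixed, sufficiently large $\nu$, for large $r$, and for $n$ large in terms of $r$, the true thresholds are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Hypothesis added to incoherence & Largest $p$ that guarantees recovery\\
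\hline
RAIIP with a fixed constant below $1$ & $\Theta(r^{-1/2})$\\
$\gamma\ge1-\delta_0$, with $\delta_0\le1/4$ fixed & $r^{-1}\exp\big(\Theta(\sqrt{\log r\,\log(1/\delta_0)})\big)$\\
\hline
\end{tabular}
\end{center}
Thus RAIIP improves the rate $1/r$ of \cite{CJSC} by exactly a square root. Relative well-conditionedness improves it by more than any power of $\log r$, but by less than any power of $r$.

The examples are the main contribution. They were suggested by the theorem of Alman and Williams \cite{AW} that a few changes lower the rank of a Walsh--Hadamard matrix. We need a different construction, because our changes must lower the nuclear norm and must be spread evenly with respect to the singular subspaces. The positive results use the Neumann series certificate of \cite{CR,CSPW,HKZ,CJSC}.

Sections \ref{sec:not} and \ref{sec:form} fix the notation and the model. Section \ref{sec:main} states the theorems and reduces them to five lemmas. Section \ref{sec:proofs} proves the lemmas, and Section \ref{sec:concl} lists what remains open.

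\section{Notations}\label{sec:not}
We mostly follow \cite{Wang}. Matrices and vectors are bold, index sets are sans-serif, and spaces and operators are calligraphic. The matrices supported on a set $\mathsf O$ form the space $\mathcal O$, with orthogonal projector $\PO$. A superscript $*$ denotes the transpose or adjoint. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. For an operator on matrices, $\|\cdot\|$ is the norm induced by $\|\cdot\|_F$. Logarithms are natural unless a base is shown, and $n\ge2$.

We write $\m J_b$ for the $b\times b$ all-ones matrix. For $k=2^j$, the normalized Walsh--Hadamard matrix is $\m Q_k=\big(k^{-1/2}(-1)^{x\cdot y}\big)_{x,y\in\F^j}$. It is symmetric and orthogonal, and $\m Q_{kk'}=\m Q_k\otimes\m Q_{k'}$.

\section{Problem Formulation}\label{sec:form}
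An \textit{instance} of size $n$ and rank $r$ consists of a rank-$r$ matrix $\m L_0\in\mathbb R^{n\times n}$ and a set $\mathsf O\subseteq[n]\times[n]$ of observed positions. Given the observed entries of $\m Y=\m L_0+\m S_0$, one solves
\begin{equation}\label{eq:prog}
\min_{\m L,\m S}\ \|\m L\|_*+\lambda\|\m S\|_1\quad\text{s.t.}\quad\PO[\m L+\m S]=\PO[\m Y].
\end{equation}

\textbf{Tangent space:} Let $\m L_0=\m U\m\Pi\m V^*$ be a compact singular value decomposition, and put $\m u_i=\m U^*\m e_i$ and $\m v_j=\m V^*\m e_j$. The tangent space $\mathcal T$ is determined by $\PTp[\m X]=(\m I-\m U\m U^*)\m X(\m I-\m V\m V^*)$.

\textbf{Incoherence:} As in \cite{CLMW,CJSC}, the instance is \textit{$\nu$-incoherent} if
\[
\max_i\|\m u_i\|_2^2\le\frac{\nu r}{n},\qquad\max_j\|\m v_j\|_2^2\le\frac{\nu r}{n},\qquad\|\m U\m V^*\|_\infty\le\frac{\sqrt{\nu r}}{n}.
\]
In \cite{Wang} the last bound is divided by $\sqrt{\log n}$. For $n\ge3$, a $\nu$-incoherent instance meets that definition with parameter $\nu\log n$.

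\textbf{Corruption:} Each position belongs to the support $\mathsf W$ of $\m S_0$ independently with probability $\rho$. The signs are independent and uniform, and the magnitudes are arbitrary. We put $\Sbar=\PO[\m S_0]$ and $\mathsf N=\mathsf O\setminus\mathsf W$.

\textbf{Parameters of the pattern:} Let $p$ be the largest fraction of unobserved positions in any row or column. Define
\[
\delta=\max\Big\{\max_j\Big\|\sum_{i:(i,j)\notin\mathsf O}\m u_i\m u_i^*\Big\|,\ \max_i\Big\|\sum_{j:(i,j)\notin\mathsf O}\m v_j\m v_j^*\Big\|\Big\},\qquad
\kappa=\sup_{\m 0\ne\m D\in\mathcal T}\frac{\|\PT\POp[\m D]\|_\infty}{\|\m D\|_\infty}.
\]
RAIIP is the condition $\kappa<1$. Isomerism asks that the rows $\omega$ observed in any one column form a submatrix $\m L_{0,\omega}$ of rank $r$, and likewise for the transpose. This is the condition $\delta<1$. The relative condition number $\gamma$ is the least value of $\|\m L_0\m L_{0,\omega}^+\|^{-2}$ over these submatrices and those of the transpose. Under isomerism $\m L_0\m L_{0,\omega}^+=\m U\m U_\omega^+$, and hence $\gamma=1-\delta$.

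\section{Thresholds for Exact Recovery}\label{sec:main}
\subsection{Recoverable and Obstructed Instances}
\begin{definition}
An instance is \emph{recoverable} if, for $\lambda=1/\sqrt{n\log n}$ and every $\rho\le1/4$, the pair $(\m L_0,\Sbar)$ is the unique solution of \eqref{eq:prog} with probability at least $1-n^{-10}$. It is \emph{obstructed} if some $\widetilde{\m L}$ satisfies $\PO[\widetilde{\m L}]=\PO[\m L_0]$ and $\|\widetilde{\m L}\|_*<\|\m L_0\|_*$.
\end{definition}
In an obstructed instance, any feasible pair $(\m L_0,\m S)$ is beaten by $(\widetilde{\m L},\m S)$. So \eqref{eq:prog} fails for every $\lambda>0$ and every $\m S_0$, including $\m S_0=\m0$.

We call an instance \textit{flat} if $\m L_0=\m U\m V^*$. All our examples are flat. We call it a \textit{block instance} if its column space and its row space are each spanned by the indicator vectors of disjoint sets. Block instances satisfy $\kappa\le3\delta$ (Proposition \ref{prop:basic}).

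\subsection{Main Theorems}
\begin{theorem}[With RAIIP]\label{thm:raiip}
For every $\kappa_0\in(0,1)$ there is a constant $C=C(\kappa_0)$ with the following properties.

(a) Every $\nu$-incoherent instance with $\kappa\le\kappa_0$, $n\ge C\nu r\log n$ and $p\le(1-\kappa_0)/(2\sqrt{\nu r})$ is recoverable.

(b) For all $r\ge C$, $\nu\ge32$ and $n\ge C\nu r$, there is an obstructed $\nu$-incoherent instance of size $n$ and rank $r$ with
\[
\kappa\le\kappa_0,\qquad\delta\le\min\{\kappa_0,1/8\},\qquad p\le C/\sqrt{\nu r}.
\]
\end{theorem}

\begin{theorem}[Without RAIIP]\label{thm:gamma}
Fix $\delta_0\in(0,1/4]$ and $\nu\ge2^{10}$, and put $\phi=\sqrt{\log r\,\log(1/\delta_0)}$. Let $r$ be sufficiently large in terms of $\delta_0$ and $\nu$. Let $n\ge C\nu^2r^2\log n$, where $C$ is a large absolute constant.

(a) Every $\nu$-incoherent instance of size $n$ and rank $r$ with $\delta\le\delta_0$ and $p\le e^{\phi/2}/r$ is recoverable.

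(b) Some $\nu$-incoherent instance of size $n$ and rank $r$ with $\delta\le\delta_0$ and $p\le e^{9\phi}/r$ is obstructed.
\end{theorem}

\begin{corollary}
Theorem 4.2 of \cite{LLYW} and Theorem 4.1 of \cite{Wang} do not hold as stated.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:raiip}(b) with $\kappa_0=1/2$, $\nu=32$, $r$ fixed and $n\to\infty$. The instances are isomeric, have $\gamma\ge7/8$, and are obstructed. This contradicts the first theorem. They also satisfy RAIIP, and the incoherence condition of \cite{Wang} with parameter $\nu_1=32\log n$. The requirement $\rho<1-C\nu_1r\log^2(n)/n$ of \cite{Wang} holds for any fixed $\rho<1$ once $n$ is large. Yet the probability of recovery is zero.
\end{proof}
One gap in \cite{Wang} is at the end of the proof of its Lemma 4.2, where $\sqrt{\nu_1r/\log n}$ is treated as small for large $n$. Since $\|\m U\m V^*\|_F^2=r$, the incoherence parameter $\nu_1$ of that paper is always at least $\log n$.

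\subsection{Proof Architecture of the Main Theorems}
The negative results start from a small obstruction.
\begin{lemma}\label{lem:seed}
Let $q\ge2$ be a power of two and $m$ a positive integer. Suppose that $q\le(4-2\sqrt2)^m$ or that $(m,q)=(10,8)$. Then there is an obstructed, flat, $1$-incoherent block instance of rank $2^m$ and size $q2^m$ with $p=\delta=1/q$.
\end{lemma}
In particular, failure is possible with $\delta,\kappa=O(r^{-0.228})$, because $\log_2(4-2\sqrt2)>0.228$.

When RAIIP is not required, copies of this obstruction can be linked in a cascade. Each level cancels, modulo $\mathcal T$, the residue left by the previous level, and leaves a residue of smaller nuclear norm.
\begin{lemma}\label{lem:cascade}
Let $q\ge8$ be a power of two, let $\ell\ge2$, and let $s\ge q^{6\ell}$ be a power of $2^{q/2}$. Then there is an obstructed, flat, $32$-incoherent instance of rank $r'=2s^{\ell+1}$ and size $qr'$ with $\delta\le2/q$ and $p=s^2/(qr')$.
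\end{lemma}
The next lemma moves an obstruction to larger parameters while nearly preserving $p\sqrt{\nu r}$.
\begin{lemma}\label{lem:inflate}
Suppose an obstructed, flat, $\nu'$-incoherent instance has rank $r'$, size $qr'$ with $q$ an integer, and parameters $p',\delta'$. Let $r\ge2r'$, $\nu\ge32\nu'$ and $n\ge qr\sqrt\nu$. Then there is an obstructed, flat, $\nu$-incoherent instance of rank $r$ and size $n$ with
\[
\delta\le\delta',\qquad p\sqrt{\nu r}\le4p'\sqrt{\nu'r'}.
\]
It is a block instance if the given one is.
\end{lemma}
For the positive results we first build a dual certificate without corruption. Put
\[
\sigma=\|\PT\POp\PT\|,\qquad\m X_0=\POp[\m U\m V^*],\qquad\m X_{t+1}=\POp\PT[\m X_t].
\]
Proposition \ref{prop:basic} shows that $\sigma\le\min\{\kappa,2\delta\}$.
\begin{lemma}\label{lem:cert}
In a $\nu$-incoherent instance, for any $K\ge p\nu r$,
\begin{equation}\label{eq:three}
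\|\m X_t\|\le\min\Big\{\kappa^tp\sqrt{\nu r},\ \ (\delta+\sqrt K)^t\frac{K}{\sqrt{\nu r}},\ \ (2\delta)^t\sqrt K\Big\}.
\end{equation}
If $\sigma<1$ and $\sum_{t\ge0}\|\m X_t\|\le1/2$, then there is $\m\Lambda_0\in\mathcal O$ with
\begin{equation}\label{eq:cert0}
\PT[\m\Lambda_0]=\m U\m V^*,\qquad\|\PTp[\m\Lambda_0]\|\le1/2.
\end{equation}
It satisfies $\|\m\Lambda_0\|_\infty\le\sqrt{\nu r}/((1-\kappa)n)$ if $\kappa<1$, and $\|\m\Lambda_0\|_\infty\le6\nu r/n$ if $\delta\le1/4$.
\end{lemma}
A certificate with small entries survives random corruption.
\begin{lemma}\label{lem:robust}
For each $g\in(0,1]$ there is a constant $C_g$ as follows. A $\nu$-incoherent instance with $\sigma\le1-g$ and $n\ge C_g\nu r\log n$ is recoverable if some $\m\Lambda_0\in\mathcal O$ satisfies \eqref{eq:cert0} and $\|\m\Lambda_0\|_\infty\le\lambda/4$, where $\lambda=1/\sqrt{n\log n}$.
\end{lemma}
The five lemmas are proved in Section \ref{sec:proofs}. We now deduce the theorems.

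\begin{proof}[Proof of Theorem \ref{thm:raiip}]
(a) The first bound in \eqref{eq:three} gives $\sum_t\|\m X_t\|\le1/2$. The certificate of Lemma \ref{lem:cert} has $\|\m\Lambda_0\|_\infty\le\lambda/4$ once $C\ge16/(1-\kappa_0)^2$. Apply Lemma \ref{lem:robust} with $g=1-\kappa_0$.

(b) Fix a power of two $q\ge\max\{8,3/\kappa_0\}$, and then $m$ with $q\le(4-2\sqrt2)^m$. Lemmas \ref{lem:seed} and \ref{lem:inflate} give an obstructed block instance with $\delta\le1/q$, $\kappa\le3/q$ and $p\sqrt{\nu r}\le4\cdot2^{m/2}/q$. Both $q$ and $m$ depend only on $\kappa_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gamma}]
(a) Take $K=\nu e^{\phi/2}$ and
\[
t_0=\Big\lceil\frac{\log(8\sqrt K)}{\log(1/(2\delta_0))}\Big\rceil\le\frac{\log K}{\log(1/\delta_0)}+4 .
\]
The third bound in \eqref{eq:three} gives $\sum_{t\ge t_0}\|\m X_t\|\le2(2\delta_0)^{t_0}\sqrt K\le1/4$. The second gives
\[
\sum_{t<t_0}\|\m X_t\|\le\frac{(2\sqrt K)^{t_0}K}{\sqrt r}\le r^{-1/2}\exp\Big(\frac{\log^2K}{2\log(1/\delta_0)}+O(\log K)\Big)=r^{-3/8+o(1)},
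\]
which is at most $1/4$ for large $r$. Lemma \ref{lem:cert} now yields a certificate with $\|\m\Lambda_0\|_\infty\le6\nu r/n\le\lambda/4$. Apply Lemma \ref{lem:robust} with $g=1/2$.

(b) Let $q$ be the least power of two with $q\ge2/\delta_0$, so that $8\le q\le\delta_0^{-2}$. Let $s$ be the least power of $2^{q/2}$ with $\log s\ge\sqrt{6\log q\log r}$. Then $\log s\le\sqrt{12}\,\phi+O_{\delta_0}(1)$. Let $\ell$ be the largest integer with $4s^{\ell+1}\le r$. For large $r$ we have $\ell\ge2$, and
\[
6\ell\log q\le\frac{6\log q\log r}{\log s}\le\log s.
\]
So Lemma \ref{lem:cascade} applies, and its rank $r'$ satisfies $2r'\le r<2sr'$. Lemma \ref{lem:inflate} with $\nu'=32$ gives an obstructed instance with $\delta\le\delta_0$ and
\[
pr\le\frac{s^2}{q}\sqrt{\frac r{r'}}\le s^{5/2}.
\]
Since $\frac52\sqrt{12}<9$, this is at most $e^{9\phi}$ for large $r$.
\end{proof}

\section{Mathematical Proofs}\label{sec:proofs}
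\subsection{Preparatory Results}
The bound $\sigma\le2\delta$ below is from \cite{LLYW}. We include its short proof.
\begin{proposition}\label{prop:basic}
Every instance has $\sigma\le\min\{\kappa,2\delta\}$. Every block instance has $\kappa\le3\delta$.
\end{proposition}
\begin{proof}
On $\mathcal T$, the operator $\PT\POp$ is positive semidefinite with top eigenvalue $\sigma$. Inserting a top eigenvector in the definition of $\kappa$ gives $\sigma\le\kappa$. For $\m X\in\mathcal O^\bot$, the definition of $\delta$ applied to each column and each row gives
\[
\|\PT[\m X]\|_F^2\le\|\m U^*\m X\|_F^2+\|\m X\m V\|_F^2\le2\delta\|\m X\|_F^2.
\]
Hence $\sigma=\|\PT\POp\|^2\le2\delta$.

In a block instance, $\m U\m U^*$ averages a vector over each of the disjoint sets and gives zero outside them. Every column misses at most a fraction $\delta$ of each set. So $\m X=\POp[\m D]$ satisfies $\|\m U\m U^*\m X\|_\infty\le\delta\|\m D\|_\infty$. The same bound holds for $\m X\m V\m V^*$ by symmetry, and for $\m U\m U^*\m X\m V\m V^*$ by a further averaging. These are the three terms of $\PT[\m X]$.
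\end{proof}

We next describe the pattern behind all our examples. Let $q=2^d$ and $g_1,\dots,g_m\in\F^d$. Index rows by $(x,a)$ and columns by $(y,b)$, both in $\F^m\times\F^d$. A position is unobserved exactly when
\begin{equation}\label{eq:mask}
a+b=\sum_{l=1}^mx_ly_l\,g_l.
\end{equation}
Each column misses exactly one row of each set $\{x\}\times\F^d$, and the pattern is symmetric. Let $\m G$ equal $2^{-m/2}(-1)^{x\cdot y}$ at the unobserved positions and $0$ elsewhere.

For $c\in\F^d$, put $\mathsf I_c=\{l:c\cdot g_l=0\}$ and $w(c)=m-|\mathsf I_c|$. Thus $w(c)$ is the weight of the codeword $(c\cdot g_l)_{l\le m}$. Let $\m F_c$ have columns indexed by $z\in\F^{\mathsf I_c}$ and entries
\[
(\m F_c)_{(x,a),z}=\big(q2^{w(c)}\big)^{-1/2}(-1)^{c\cdot a}\,\mathbf 1\{x|_{\mathsf I_c}=z\}.
\]
\begin{proposition}\label{prop:gadget}
The columns of all the matrices $\m F_c$ together are orthonormal, and
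\begin{equation}\label{eq:gadget}
\m G=\sum_{c\in\F^d}2^{w(c)/2}\,\m F_c\,\m Q_{2^{m-w(c)}}\,\m F_c^*.
\end{equation}
\end{proposition}
\begin{proof}
The columns of one $\m F_c$ are unit vectors with disjoint supports. Columns belonging to different $c$ are orthogonal, as one sees by summing over $a$. Expanding the indicator of \eqref{eq:mask} in characters gives
\[
G_{(x,a),(y,b)}=\frac{2^{-m/2}}q\sum_c(-1)^{c\cdot(a+b)}(-1)^{\sum_l(1+c\cdot g_l)x_ly_l}
=\frac{2^{-m/2}}q\sum_c(-1)^{c\cdot(a+b)}(-1)^{\sum_{l\in\mathsf I_c}x_ly_l}.
\]
This is \eqref{eq:gadget}, entry by entry.
\end{proof}

Finally, we record the standard optimality conditions (cf.\ \cite{CLMW}).
\begin{proposition}\label{prop:opt}
(i) If some $\m H\in\mathcal O^\bot$ has $\langle\m U\m V^*,\m H\rangle>\|\PTp[\m H]\|_*$, then the instance is obstructed.

(ii) Suppose that $\PN$ is injective on $\mathcal T$ and that some $\m\Lambda$ satisfies
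\[
\PT[\m\Lambda]=\m U\m V^*,\quad\|\PTp[\m\Lambda]\|<1,\quad\m\Lambda=\lambda\,\mathrm{sgn}(\Sbar)+\PN[\m\Lambda],\quad\|\PN[\m\Lambda]\|_\infty<\lambda.
\]
Then $(\m L_0,\Sbar)$ is the unique solution of \eqref{eq:prog}.
\end{proposition}
\begin{proof}
The subdifferential of the nuclear norm at $\m L_0$ is $\{\m U\m V^*+\m Z:\m Z\in\mathcal T^\bot,\|\m Z\|\le1\}$ \cite{Watson}. So the one-sided derivative in direction $-\m H$ is $\|\PTp[\m H]\|_*-\langle\m U\m V^*,\m H\rangle$. This proves (i).

For (ii), a feasible pair $(\m L_0+\m H,\m S)$ has $\PO[\m S]=\Sbar-\PO[\m H]$. Its objective exceeds that of $(\m L_0,\Sbar)$ by at least
\[
\langle\m U\m V^*-\lambda\,\mathrm{sgn}(\Sbar),\m H\rangle+\|\PTp[\m H]\|_*+\lambda\|\PN[\m H]\|_1+\lambda\|\POp[\m S]\|_1.
\]
The first term equals $\langle\PN[\m\Lambda]-\PTp[\m\Lambda],\m H\rangle$. So the excess is positive unless $\PTp[\m H]$, $\PN[\m H]$ and $\POp[\m S]$ all vanish. In that case injectivity gives $\m H=\m0$, and then $\m S=\Sbar$.
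\end{proof}

\subsection{Proofs of Lemmas \ref{lem:seed}--\ref{lem:robust}}
\subsubsection{Proof of Lemma \ref{lem:seed}}
Use the pattern \eqref{eq:mask}, and let $\m L_0=\m F_0\m Q_{2^m}\m F_0^*=\m Q_{2^m}\otimes\m J_q/q$. This is a flat, $1$-incoherent block instance with $p=\delta=1/q$. The matrix $\m L_0-\m G$ agrees with $\m L_0$ on $\mathsf O$. Since $\m L_0$ is the term $c=0$ of \eqref{eq:gadget},
\[
\|\m L_0-\m G\|_*\le\sum_{c\ne0}2^{m-w(c)/2}=\theta\|\m L_0\|_*,\qquad\text{where }\ \theta=\sum_{c\ne0}2^{-w(c)/2}.
\]
It remains to choose the $g_l$ so that $\theta<1$. If they are independent and uniform, then
\[
\mathbb E\,\theta=(q-1)\Big(\frac{1+2^{-1/2}}2\Big)^m=\frac{q-1}{(4-2\sqrt2)^m},
\]
so a suitable choice exists when $q\le(4-2\sqrt2)^m$. For $(m,q)=(10,8)$, take the seven nonzero vectors of $\F^3$ followed by the three unit vectors. Then $w(c)$ is $4$ plus the Hamming weight of $c$, and
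$\theta=\frac14\big((1+2^{-1/2})^3-1\big)<0.994$. \qed

\subsubsection{Proof of Lemma \ref{lem:cascade}}
\textit{One cell.} Write $s=2^{qh/2}$, and let $g_1,\dots,g_m$ list every vector of $\F^d$ exactly $h$ times. Then $2^m=s^2$, and $w(c)=m/2$ for all $c\ne0$. With $\m E=\m F_0$ and $\m F=[\m F_c]_{c\ne0}$, identity \eqref{eq:gadget} reads
\[
\m G=\m E\m Q_{s^2}\m E^*+\sqrt s\,\m F(\m I_{q-1}\otimes\m Q_s)\m F^*.
\]
The matrix $\m E$ has $s^2$ columns, and each row has one nonzero entry, equal to $q^{-1/2}$. The matrix $\m F$ has $(q-1)s$ columns, and each row has $q-1$ nonzero entries, of modulus $(qs)^{-1/2}$.

\textit{The pattern.} Put $k_t=(q-1)^{t-1}s^{\ell-t}$ for $1\le t\le\ell$. Since $(q-1)/s\le1/2$, we have $\sum_tk_t\le2k_1$. Take a matrix of size $n'=2k_1qs^2=qr'$, with $2k_1$ disjoint diagonal cells of size $qs^2$. Assign $k_t$ cells to level $t$, and call the remaining cells spare. Each cell at a level carries the pattern \eqref{eq:mask}. All other positions are observed. Hence $p=s^2/(qr')$.

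Let $\m E_t$ and $\m F_t$ now denote the direct sums of $\m E$ and $\m F$ over the cells of level $t$, extended by zero to $n'$ rows. Define $\m E_{\rm sp}$ in the same way from the spare cells. All their columns together are orthonormal. Put
\[
\m A_t=\m E_t(\m I\otimes\m Q_{s^2})\m E_t^*,\qquad\m B_t=\sqrt s\,\m F_t(\m I\otimes\m Q_s)\m F_t^*.
\]
Then $\m A_t+\m B_t$ is a direct sum of copies of $\m G$, so it lies in $\mathcal O^\bot$.

\textit{The matrix.} For $t<\ell$, both $\m F_t$ and $\m E_{t+1}$ have $k_t(q-1)s=k_{t+1}s^2$ columns. Let $\beta=\sqrt{q^2-1}$ and $\m R_t=\m I_{k_{t+1}}\otimes\m Q_s\otimes\m I_s$, which is symmetric and orthogonal. Define
\[
\m U_t=\frac{\m F_t+\beta\m E_{t+1}}q,\qquad\m V_t=\frac{\m F_t\m R_t+\beta\m E_{t+1}}q,
\]
and put $\widetilde{\m U}=[\m U_1,\dots,\m U_{\ell-1},\m E_{\rm sp}]$ and $\widetilde{\m V}=[\m V_1,\dots,\m V_{\ell-1},\m E_{\rm sp}]$. Each of $\m E_1,\widetilde{\m U},\widetilde{\m V}$ has $k_1s^2=r'/2$ columns. Both $[\m E_1,\widetilde{\m U}]$ and $[\m E_1,\widetilde{\m V}]$ have orthonormal columns.

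Obtain $\m Z$ from $\m Q_{k_1}$ by changing signs of rows so that the diagonal is positive. Let $\m W=\m Z\otimes\m Q_{s^2}$ and
\begin{equation}\label{eq:L0}
\m L_0=\m E_1\m W\m E_1^*\pm\widetilde{\m U}\m W\widetilde{\m V}^*,
\end{equation}
where the sign will be chosen below. The instance is flat and has rank $r'$.

\textit{Incoherence.} The rows of $\m R_t$ have $l_1$-norm $\sqrt s$. So every row of $[\m E_1,\widetilde{\m U}]$ and of $[\m E_1,\widetilde{\m V}]$ has $l_1$-norm at most
\[
\frac1{\sqrt q}+\frac1q\cdot\frac{q-1}{\sqrt{qs}}\cdot\sqrt s\le\frac2{\sqrt q}.
\]
Hence $\|\m u_i\|_2^2,\|\m v_j\|_2^2\le4/q=4r'/n'$. Also $\|\m W\|_\infty=\sqrt{2/r'}$, so $\|\m L_0\|_\infty\le(4/q)\sqrt{2/r'}=\sqrt{32r'}/n'$.

\textit{The value of $\delta$.} Restrict a unit vector of the column space to the rows of one cell. It has the form $\m E\m z'+q^{-1}\m F\m z''$ with $\|\m z'\|_2^2+\|\m z''\|_2^2\le1$, because $\m z'$ and $\m z''$ come from different groups of basis vectors. The unobserved rows of any column lie in one cell, and they contain exactly one of the $q$ rows supporting each column of $\m E$. On these rows the vector has norm at most
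\[
q^{-1/2}\|\m z'\|_2+q^{-1}\|\m z''\|_2\le\sqrt{2/q}.
\]
The same argument applies to the row space, since $\m R_t$ is orthogonal. Thus $\delta\le2/q$.

\textit{The obstruction.} The columns of $\m U_t$ lie in the column space, and those of $\m V_t$ lie in the row space. Therefore
\[
(\m I-\m U\m U^*)\m F_t=-\beta(\m I-\m U\m U^*)\m E_{t+1},\qquad
(\m I-\m V\m V^*)\m F_t=-\beta(\m I-\m V\m V^*)\m E_{t+1}\m R_t.
\]
Moreover $(\m I\otimes\m Q_s)\m R_t=\m I\otimes\m Q_{s^2}$. With $\alpha=\beta^2\sqrt s$, it follows that
\[
\PTp[\m B_t]=\alpha\,\PTp[\m A_{t+1}]\qquad(1\le t<\ell).
\]
Let $\m H=\sum_{t=1}^\ell(-\alpha)^{t-1}(\m A_t+\m B_t)\in\mathcal O^\bot$. Since $\m A_1\in\mathcal T$, the projection telescopes to $\PTp[\m H]=(-\alpha)^{\ell-1}\PTp[\m B_\ell]$. Using $s\ge q^{6\ell}$, we obtain
\[
\|\PTp[\m H]\|_*\le\alpha^{\ell-1}(q-1)^\ell s^{3/2}<q^{3\ell}s^{\ell/2+1}\le s^{(\ell+3)/2}.
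\]
On the other hand $\m E_1^*\m H\m E_1=\m I_{k_1}\otimes\m Q_{s^2}$, so
\[
\langle\m E_1\m W\m E_1^*,\m H\rangle=s^2\,\mathrm{tr}\,\m Z=s^2\sqrt{k_1}=s^{(\ell+3)/2}.
\]
Neither $\m H$ nor $\mathcal T$ depends on the sign in \eqref{eq:L0}. Choose that sign so that the second summand has nonnegative inner product with $\m H$. Then $\langle\m U\m V^*,\m H\rangle>\|\PTp[\m H]\|_*$, and Proposition \ref{prop:opt}(i) applies. \qed

\subsubsection{Proof of Lemma \ref{lem:inflate}}
Let $(\m L',\mathsf O')$ be the given instance, and let $\widetilde{\m L}$ be a completion of smaller nuclear norm. We enlarge the instance in three steps.

First, let $k\ge1$ be the largest power of $4$ with $kr'\le r/2$, so that $kr'>r/8$. Let $\m x\in\mathbb R^k$ be the normalized indicator of a subspace of $\F^{\log_2k}$ of half the dimension. Then $\m y=\m Q_k\m x$ is the normalized indicator of its annihilator. Both vectors have $\sqrt k$ nonzero entries; this is the Dirac comb example of \cite{DS}. Take the matrix $\m L'\otimes\m Q_k$, and leave $((i,i'),(j,j'))$ unobserved exactly when $(i,j)\notin\mathsf O'$ and $y_{i'}x_{j'}\ne0$. Then
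\[
\m L'\otimes(\m Q_k-\m y\m x^*)+\widetilde{\m L}\otimes\m y\m x^*
\]
is a completion. Its nuclear norm is at most $(k-1)\|\m L'\|_*+\|\widetilde{\m L}\|_*<\|\m L'\otimes\m Q_k\|_*$. Each row and column now misses at most $p'qr'\sqrt k$ entries.

Second, take the direct sum with $\m C\otimes\m J_q/q$, and observe all new positions. Here $\m C$ is the orthogonal discrete cosine matrix of order $r-kr'\ge r/2$, whose entries have modulus at most $2/\sqrt r$. The result has rank $r$ and size $qr$. Its entries have modulus at most $\sqrt{8\nu'}/(q\sqrt r)$, and $\|\m u_i\|_2^2,\|\m v_j\|_2^2\le\nu'/q$.

Third, put $b_0=\frac n{qr}\sqrt{8\nu'/\nu}\ge1$ and $b=\lceil b_0\rceil\le2b_0$. Tensor the matrix with $\m J_b/b$, so that each unobserved position becomes an unobserved $b\times b$ square. The size is $qrb$, which is at most $n$ because $\nu\ge32\nu'$. Pad with observed zeros to size $n$.

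Each step preserves flatness, obstruction and the block property. No step increases $\delta$. Indeed, in suitable bases each matrix in the definition of $\delta$ is tensored with a projection in the first step, padded with zeros in the second, and unchanged in the third. Finally,
\[
\|\m L_0\|_\infty\le\frac{\sqrt{8\nu'}}{qb_0\sqrt r}=\frac{\sqrt{\nu r}}n,\qquad
\|\m u_i\|_2^2,\|\m v_j\|_2^2\le\frac{\nu'}{qb_0}\le\frac{\nu r}n,\qquad
p\le\frac{2b_0\,p'qr'\sqrt k}n\le4p'\sqrt{\frac{\nu'r'}{\nu r}},
\]
where the last inequality uses $k\le r/(2r')$. \qed

\subsubsection{Proof of Lemma \ref{lem:cert}}
The spectral norm of a matrix is at most the largest $l_1$-norm of a row or column. So for $\m X\in\mathcal O^\bot$,
\begin{equation}\label{eq:schur}
\|\m X\|\le\sqrt{pn}\;b(\m X)\le pn\|\m X\|_\infty,
\end{equation}
where $b(\m X)$ is the largest $l_2$-norm of a row or column. Since $\m X_t=\POp(\PT\POp)^t[\m U\m V^*]$, we have $\|\m X_t\|_\infty\le\kappa^t\sqrt{\nu r}/n$. This gives the first bound in \eqref{eq:three}.

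Next write $\PT[\m X]=\m U\m U^*\m X+(\m I-\m U\m U^*)\m X\m V\m V^*$. The principal submatrix of $\m U\m U^*$ on the unobserved rows of column $j$ has norm at most $\delta$. Hence, for $\m X\in\mathcal O^\bot$,
\begin{equation}\label{eq:col}
\big\|\POp\PT[\m X]\,\m e_j\big\|_2\le\delta\|\m X\m e_j\|_2+\|\m X\|\,\|\m v_j\|_2,
\end{equation}
and symmetrically for rows. With \eqref{eq:schur} this gives $b(\m X_{t+1})\le(\delta+\sqrt K)\,b(\m X_t)$. As $\sqrt{pn}\,b(\m X_0)\le p\sqrt{\nu r}\le K/\sqrt{\nu r}$, the second bound follows. The third follows from $\|\m X_0\|_F^2\le p\nu r\le K$ and $\|\POp\PT\POp\|=\sigma\le2\delta$.

Now assume $\sigma<1$ and $\sum_t\|\m X_t\|\le1/2$. Put
\[
\m D=\sum_{t\ge0}(\PT\POp)^t[\m U\m V^*]\in\mathcal T,\qquad\m X=\POp[\m D]=\sum_{t\ge0}\m X_t,\qquad\m\Lambda_0=\PO[\m D]=\m D-\m X.
\]
Then $\m D=\m U\m V^*+\PT[\m X]$. So $\PT[\m\Lambda_0]=\m U\m V^*$ and $\|\PTp[\m\Lambda_0]\|\le\|\m X\|\le1/2$.

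It remains to bound $\|\m D\|_\infty$. If $\kappa<1$, summing the series gives $\|\m D\|_\infty\le\sqrt{\nu r}/((1-\kappa)n)$. If $\delta\le1/4$, apply \eqref{eq:col} to $\m X=\m X_0+\POp\PT[\m X]$. This gives $\|\m X\m e_j\|_2\le\frac32\|\m v_j\|_2+\frac14\|\m X\m e_j\|_2$, so $\|\m X\m e_j\|_2\le2\|\m v_j\|_2$. Likewise $\|\m X^*\m e_i\|_2\le2\|\m u_i\|_2$. Bounding $\m U\m V^*$ and the three terms of $\PT[\m X]$ separately, we get
$|D_{ij}|\le(1+2+2+\frac12)\|\m u_i\|_2\|\m v_j\|_2\le6\nu r/n$. \qed

\subsubsection{Proof of Lemma \ref{lem:robust}}
We use the least-squares correction and net argument of \cite{CLMW}, applied on a reserved set of clean entries. Generate the corruption in two stages. First choose a set $\mathsf A$ containing each position independently with probability $1/2$. Then corrupt each position of $\mathsf A$ independently with probability $\tau=2\rho\le1/2$. The set $\mathsf B=\mathsf O\setminus\mathsf A$ is contained in $\mathsf N$.

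We need the matrix Chernoff inequality \cite{Tropp}. Consider a sum of independent positive semidefinite operators in dimension $N$, each of norm at most $R$, whose mean has least eigenvalue at least $\mu$. Then the sum has least eigenvalue at least $\mu/2$, except with probability $Ne^{-\mu/(8R)}$.

Apply this on $\mathcal T$ to $\mathcal M=\PT\mathcal P_{\mathcal B}\PT$. We may take $\mu=g/2$ and $R=2\nu r/n$, since $\|\PT[\m e_i\m e_j^*]\|_F^2\le2\nu r/n$. So $\mathcal M\succeq(g/4)\PT$, except with probability $n^2e^{-gn/(32\nu r)}$. Fix a set $\mathsf A$ for which this holds. Then $\PN$ is injective on $\mathcal T$, and $\mathcal R=\mathcal P_{\mathcal B}\mathcal M^{-1}\PT$ satisfies
\[
\PT\mathcal R=\PT,\qquad\|\mathcal R\|\le\frac2{\sqrt g},\qquad\|\mathcal R^*[\m e_i\m e_j^*]\|_F^2\le\frac{32\nu r}{g^2n}.
\]

Define $\m\Xi$ to be zero outside $\mathsf O\cap\mathsf A$. On that set, put
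\[
\Xi_{ij}=\begin{cases}\lambda\,\mathrm{sgn}(\m S_0)_{ij}-(\m\Lambda_0)_{ij},&(i,j)\in\mathsf W,\\[2pt] \frac\tau{1-\tau}(\m\Lambda_0)_{ij},&(i,j)\notin\mathsf W.\end{cases}
\]
Given $\mathsf A$, these entries are independent, have mean zero, and are bounded by $2\lambda$. For fixed $\m Z$, Hoeffding's inequality gives
\[
\Pr\big(|\langle\m\Xi,\m Z\rangle|>t\big)\le2\exp\big(-t^2/(8\lambda^2\|\m Z\|_F^2)\big).
\]
Taking $\m Z=\mathcal R^*[\m e_i\m e_j^*]$ and $t=\lambda/4$ shows that $\|\mathcal R[\m\Xi]\|_\infty\le\lambda/4$, except with probability $2n^2e^{-g^2n/(4096\nu r)}$.

The unit sphere has a $1/4$-net of at most $9^n$ points, and the spectral norm of a matrix is at most twice the maximum of its bilinear form over this net \cite{Ver}. For $\m x,\m y$ in the net take $\m Z=(\mathcal I-\mathcal R^*)[\m x\m y^*]$, which has $\|\m Z\|_F\le3/\sqrt g$, and take $t=1/8$. This shows that $\|\m\Xi-\mathcal R[\m\Xi]\|\le1/4$, except with probability $2\cdot81^ne^{-gn\log n/4608}$.

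For large $C_g$, which also forces $n$ to be large, the three failure probabilities sum to at most $n^{-10}$. Outside these events, put $\m\Lambda=\m\Lambda_0+\m\Xi-\mathcal R[\m\Xi]\in\mathcal O$. Then $\PT[\m\Lambda]=\m U\m V^*$ and $\|\PTp[\m\Lambda]\|\le3/4$. Since $\mathcal R[\m\Xi]$ is supported on $\mathsf B$, the matrix $\m\Lambda$ equals $\lambda\,\mathrm{sgn}(\m S_0)$ on $\mathsf O\cap\mathsf W$. Its entries have modulus at most $\lambda/2$, both on $\mathsf N\cap\mathsf A$ and on $\mathsf B$. Proposition \ref{prop:opt}(ii) completes the proof. \qed

\section{Conclusions}\label{sec:concl}
Relative well-conditionedness and RAIIP guarantee convex recovery only together with a rank-dependent bound on the missing fraction. Under RAIIP with a fixed constant, we found this bound up to a constant factor. Under relative well-conditionedness alone, with fixed $\nu$ and $\delta_0$, we found the gain over $1/r$ up to a constant factor in the exponent. The negative results concern program \eqref{eq:prog} and nuclear norm completion, and we make no claim about other decoders.

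Three questions remain. The first is to close the gap between the constants $1/2$ and $9$ in Theorem \ref{thm:gamma}. The second is the exact dependence on $\kappa_0$ in Theorem \ref{thm:raiip}. The third is how small $\delta$ must be, as a function of $r$, for no restriction on $p$ to be needed. Lemma \ref{lem:seed} shows that it must be $O(r^{-0.228})$.

\end{document}
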